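\documentclass[12pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\piGM}{\pi_{\mathrm{GM}}}
\newcommand{\piMM}{\pi_{\mathrm{MM}}}

\title{On the Minimax Value Discrepancy of Imitation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An imitator that knows the environment can avoid part of the compounding error of behavioral cloning. We determine how much of it can be avoided. With $S$ states, horizon $H$ and $N$ expert trajectories, the best known bounds on the expected value discrepancy were $\min\{H\sqrt{S/N},\,SH^{3/2}/N\}$ for deterministic experts and, at rate $1/N$, $\tO(SH^2/N)$ for stochastic ones. We prove the bound $\tO(SH/N)$ for every Markov expert and any number of actions. It matches the known lower bound up to logarithmic factors. We also give an adversarial learner whose discrepancy is $\tO(SH/N+\sqrt{\Delta SH/N})$ with high probability when the expert is deterministic and $\Delta$-suboptimal. Optimal experts therefore escape the $H^{3/2}$ barrier in every tabular MDP. Both results extend to reward classes and to discounted problems, and both follow from a decomposition of suboptimality over time scales.
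\end{abstract}

\section{Introduction}

In imitation learning, an agent sees demonstrations but no rewards, and it tries to attain the demonstrator's value. The central difficulty is that one early mistake can affect every later step.

\citet{xu19} compared two approaches in discounted MDPs. They bounded the value discrepancy of behavioral cloning (BC) with a factor $(1-\gamma)^{-2}$, and that of generative adversarial imitation learning (GAIL) with a factor $(1-\gamma)^{-1}$. The linear horizon dependency came with a slow statistical rate, since their main theorem contains the square root of a Rademacher complexity. In later work on episodic MDPs with known transitions, bounds linear in $H$ decay as $N^{-1/2}$, while bounds that decay as $N^{-1}$ grow at least as $H^{3/2}$ \citep{raj20,raj21,swamy22,xu23}. The lower bound on the expected discrepancy is only $SH/N$ \citep{raj20}.

We show that the linear horizon dependency and the rate $1/N$ can be had together. Our main result, Theorem~\ref{thm:tabular}, gives a learner $\hat\pi$ with
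\[
\bigl|V^{\pi_E}-\E V^{\hat\pi}\bigr|\le C\,\frac{SH\ln^4(2NH)}{N}
\]
for every reward and every Markov expert $\pi_E$, which may be stochastic and suboptimal. Theorem~\ref{thm:general} replaces $S$ by the complexity of a convex reward class. Theorem~\ref{thm:hp} is a high-probability bound that holds for all rewards in a class at once. It is linear in the horizon for every expert, and its rate is $1/N$ when the expert is optimal. Table~\ref{tab} compares these results with earlier ones.

The results are statistical, and we do not claim that the learners run in polynomial time. They use expert trajectories, whereas the theorem of \citet{xu19} uses independent state-action pairs. Proposition~\ref{prop:pairs} shows that this change is necessary.

\begin{table}[ht]
\caption{Value discrepancy in episodic tabular MDPs with known transitions, up to logarithmic factors. Here $\Delta\le H$ is the suboptimality of the expert, and h.p.\ means high probability.}
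\label{tab}
\centering
\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Algorithm} & \textbf{Expert} & \textbf{Guarantee} & \textbf{Value discrepancy}\\
\midrule
BC \citep{raj20} & stochastic & mean & $SH^2/N$\\
Distribution matching \citep{raj21} & deterministic & h.p. & $H\sqrt{S/N}$\\
Mimic-MD \citep{raj20} & deterministic & mean & $SH^{3/2}/N$\\
MB-TAIL \citep{xu23} & deterministic & h.p. & $SH^{3/2}/N$\\
\midrule
Gap matching (Theorem~\ref{thm:hp}) & deterministic & h.p. & $SH/N+\sqrt{\Delta SH/N}$\\
Minimax imitation (Theorem~\ref{thm:tabular}) & stochastic & mean & $SH/N$\\
\midrule
Lower bound \citep{raj20} & deterministic & mean & $\min\{H,SH/N\}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:background} fixes the setting and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:framework} develops the decomposition. Sections~\ref{sec:gm} and~\ref{sec:mm} apply it to the two learners, and Section~\ref{sec:lower} gives lower bounds.

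\section{Background}\label{sec:background}

\subsection{Preliminaries}

\textbf{Markov decision process.} There are $S$ states, finitely many actions and $H$ steps. The first state has law $P_0$, and $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$, where $s_{H+1}$ is a fixed terminal state. We write $P_hv(s,a)=\sum_{s'}P_h(s'|s,a)v(s')$.

A reward $r$ consists of functions $r_h(s,a)\in[0,1]$. A policy may be randomized and may depend on the history. It is Markov if it depends only on $(h,s_h)$. Define
\[
R_r(\tau)=\sum_{h=1}^H r_h(s_h,a_h),\qquad V_r^\pi=\E_\pi R_r,\qquad V_r^*=\max_\pi V_r^\pi,\qquad \Delta_r(\pi)=V_r^*-V_r^\pi .
\]
The value $V_r^\pi$ is bilinear in $r$ and in the occupancy measure $\rho_\pi(h,s,a)=\Pr_\pi(s_h=s,a_h=a)$. Occupancy measures form a compact convex polytope, and each is realized by a Markov policy \citep{puterman}.

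The optimal value functions are given by $V_{r,H+1}=0$, $Q_{r,h}=r_h+P_hV_{r,h+1}$ and $V_{r,h}(s)=\max_aQ_{r,h}(s,a)$. The \emph{gap} of an action is $g_{r,h}(s,a)=V_{r,h}(s)-Q_{r,h}(s,a)\ge0$.

\textbf{Imitation learning.} The learner receives $N$ independent trajectories $\tau_1,\dots,\tau_N$ of an expert $\pi_E$ and observes no rewards. It knows $P_0,\dots,P_H$, which models unlimited interaction with the environment. Throughout,
\[
K=1+\lceil\log_2H\rceil,\qquad L=8\ln(36N),\qquad \xi=\frac1{NH}.
\]
The letter $C$ and the notation $O(\cdot)$ stand for universal constants, and $\tO(\cdot)$ also hides logarithmic factors.

\subsection{Adversary-based Imitation Learning}

Apprenticeship learning \citep{abbeel04,syed07} and GAIL \citep{gail} train a policy against an adversary that picks a reward, or discriminator, from a class. We assume that the true reward belongs to a known class $\cR$, and we measure the size of $\cR$ one step at a time.

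\begin{Definition}\label{def:d}
The class $\cR$ has stagewise complexity $d\ge1$ if, for every $h$, each of the sets $\{V_{r,h}:r\in\cR\}$ and $\{Q_{r,h}:r\in\cR\}$ can be partitioned into at most $e^d$ cells of sup-norm diameter at most $\xi$.
\end{Definition}

We fix such partitions. If $\cR$ lies in the span of $k$ features, the usual volume bound gives $d=O(k\ln(2NH))$. The same holds in a $k$-dimensional linear MDP with a separate reward parameter at each step, although $\cR$ then has dimension $kH$. For the class of all rewards, $V_{r,h}\in[0,H]^S$, so the partitions of the $V_{r,h}$ exist with
\[
d=d_S:=S\ln(3NH^2).
\]

\section{Related Work}\label{sec:related}

The quadratic compounding error of BC goes back to \citet{ross10}. \citet{xu19,xu20} showed that occupancy matching has linear horizon dependency, at a rate no faster than the inverse square root of the sample size. \citet{raj20} introduced the minimax formulation that we use. For known transitions, they left the expected discrepancy between $SH/N$ and $SH^{3/2}/N$ for deterministic experts, and between $SH/N$ and $SH^2\log N/N$ for stochastic experts. \citet{swamy22} and \citet{xu23} obtained the $H^{3/2}$ rate with other algorithms, the latter with unknown transitions.

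The closest work is \citet{raj21}. They proved that every learner loses order $H^{3/2}/N$ with constant probability on some instance with a suboptimal expert. That theorem does not bound the expectation, because the discrepancy can be negative. Theorem~\ref{thm:tabular} shows that it has no counterpart in expectation. The same authors asked whether optimality of the expert helps. They obtained the improved horizon dependency for one four-state family and for three-state MDPs with terminal rewards. Our results cover all MDPs. We take from their paper the aim of a nearly unbiased imitator and the reduction from imitation to value estimation.

With function approximation, \citet{foster24} bound the discrepancy of BC by $O(H\log|\Pi|/N)$ for a deterministic expert in a class $\Pi$. This is linear in $H$ for stationary policies, but quadratic for general tabular policies. The adversarial methods of \citet{xu24} and \citet{li26} have worst-case rate $N^{-1/2}$. \citet{zhou26} and \citet{sk26} obtain the rate $1/N$ for a regularized gap and for a KL risk, respectively. \citet{joshi25} prove the bound $\log|\cR|/N+\sqrt{\Delta\log|\cR|/N}$ in contextual bandits. Theorem~\ref{thm:hp} has the same form. Its new feature is that it pays for the complexity of one step, which can be $H$ times smaller than that of the whole class.

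Several of our tools are classical. Lemma~\ref{lem:return} is the pathwise form of the performance difference lemma \citep{kakade02}. The decomposition combines chaining with stopping times. Section~\ref{sec:mm} uses minimax duality, control variates of the doubly robust kind \citep{jiang16}, offset processes \citep{liang15}, and a supermartingale argument in the style of \citet{burkholder}. Appendix~\ref{app:mm} draws the expert's actions in advance, as \citet{raj20} do in their analysis of BC.

\section{Multiscale Discrepancy Analysis in IL}\label{sec:framework}

The suboptimality of a policy is the expected sum of its gaps. This sum has scale $H$ and takes order $Hd$ bits to describe, so a direct union bound costs $H^2d/N$. Over $w$ consecutive steps, however, the rewards change the optimal values by at most $w$. Gaps much larger than $w$ are thus essentially determined by the single value function at the end of those steps. We use this to write the sum of gaps as a sum of pieces, where the piece for a window of length $w$ has range about $w$ and takes only $O(d)$ bits.

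The decomposition holds up to terms that have mean zero under every policy. Call a function of $\tau$ \emph{transition noise} if it has the form $\sum_{h=0}^Hc_h(s_1,a_1,\dots,s_h,a_h,s_{h+1})$, where each $c_h$ has mean zero when $s_{h+1}$ is drawn from $P_h$ and its other arguments are fixed. Write $f\simeq f'$ if $f-f'$ is transition noise. Inside sums along a trajectory, a function with index $h$ is evaluated at $s_h$ or $(s_h,a_h)$.

\begin{lem}\label{lem:return}
For every reward $r$, $R_r\simeq V_r^*-\sum_hg_{r,h}$.
\end{lem}
\begin{proof}
Sum the identity $r_h=V_{r,h}-P_hV_{r,h+1}-g_{r,h}$ over $h$. Replacing $P_hV_{r,h+1}$ by $V_{r,h+1}(s_{h+1})$ changes the sum by transition noise. The values then telescope to $V_{r,1}(s_1)\simeq V_r^*$.
\end{proof}

Split $\{1,\dots,H\}$ into two intervals whose lengths differ by at most one, and repeat until only singletons remain. The $2H-1$ intervals in this binary tree are called \emph{windows}. Each step lies in at most $K$ windows, and a window is at most three times as long as either of its children.

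Fix $r\in\cR$ and a window $I=\{p,\dots,q-1\}$. Let $U^I_q$ be the pointwise infimum of the cell that contains $V_{r,q}$, with $U^I_{H+1}=0$. Run dynamic programming through the window with zero rewards:
\[
U_h^I(s)=\max_aP_hU^I_{h+1}(s,a),\qquad g_h^I(s,a)=U_h^I(s)-P_hU^I_{h+1}(s,a)\ge0\qquad(h\in I).
\]
These functions depend on $r$ only through the cell of $V_{r,q}$. By backward induction,
\begin{equation}\label{eq:close}
0\le V_{r,h}-U_h^I\le1+(q-h)\le2|I|\qquad(p\le h\le q).
\end{equation}
Let $\sigma_I$ be the first $h\in I$ with $\sum_{t=p}^hg^I_t>L|I|$, and let $\sigma_I=q$ if there is none. We say that $I$ \emph{fires} if $\sigma_I<q$. Put $G_I=\sum_{h\in I}g_{r,h}$.

\begin{lem}\label{lem:fire}
For every policy $\pi$,
\[
\Pr\nolimits_\pi(I\text{ fires})\le\frac{4\,\E_\pi G_I}{L|I|}+\frac1{9N}.
\]
\end{lem}

The proof is in Appendix~\ref{app:framework}. The lemma says that a window rarely fires unless the policy loses value there. We can now state the decomposition.

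\begin{lem}\label{lem:decomp}
For each $r\in\cR$ there are functions $\psi_{r,I}(\tau)$, one for each window, with the following properties.
\begin{enumerate}
\item[(i)] $R_r\simeq V_r^*-\sum_I\psi_{r,I}$. In particular, $\sum_I\E_\pi\psi_{r,I}=\Delta_r(\pi)$ for every $\pi$.
\item[(ii)] $|\psi_{r,I}|\le B_I:=3L|I|$, and $\sum_IB_I\le3KLH$.
\item[(iii)] $\sum_I\E_\pi|\psi_{r,I}|\le48K\Delta_r(\pi)+KLH/N$ for every $\pi$.
\item[(iv)] If $|I|>1$, then $\psi_{r,I}$ ranges over at most $e^{2d}$ functions as $r$ varies. If $I=\{h\}$, then $\psi_{r,I}=g_{r,h}-F_{\{h\}}$, where $F_{\{h\}}$ is a function of $(s_h,a_h)$ determined by the cell of $V_{r,h+1}$.
\end{enumerate}
Only the partitions of the functions $V_{r,h}$ are used.
\end{lem}

\begin{proof}
Let $F_I=\sum_{h\in I,\,h\ge\sigma_I}g_h^I$. For the root, $U^I=0$ and hence $F_I=0$. Telescoping over the tree gives
\begin{equation}\label{eq:tele}
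\sum_hg_{r,h}=\sum_h\bigl(g_{r,h}-F_{\{h\}}\bigr)+\sum_{|I|>1}\Bigl(\sum_{J\text{ child of }I}F_J-F_I\Bigr).
\end{equation}

\emph{Singletons.} For $I=\{h\}$, set $\psi_{r,I}=g_{r,h}-F_I=g_{r,h}-g_h^I\one\{g_h^I>L\}$. By \eqref{eq:close},
\[
g_{r,h}-g_h^I=(V_{r,h}-U^I_h)-P_h(V_{r,h+1}-U^I_{h+1})-r_h\in[-2,2].
\]
If $g_h^I\le L$, then $\psi_{r,I}=g_{r,h}\le L+2$. Otherwise $|\psi_{r,I}|\le2\le L-2\le g_{r,h}$. In both cases,
\begin{equation}\label{eq:leaf}
|\psi_{r,\{h\}}|\le\min\{g_{r,h},L+2\}.
\end{equation}

\emph{Longer windows.} Let $J=\{p,\dots,q-1\}$ be a child of $I$. Put $\alpha=\sigma_J$, $\beta=\min\{\max\{\sigma_I,p\},q\}$ and $\mu=\min\{\alpha,\beta\}$. The steps in $J$ contribute to the bracket for $I$ in \eqref{eq:tele} the amount
\[
\sum_{\alpha\le h<q}g_h^J-\sum_{\beta\le h<q}g_h^I
=\sum_{\mu\le h<q}(g_h^J-g_h^I)-\sum_{\mu\le h<\alpha}g_h^J+\sum_{\mu\le h<\beta}g_h^I .
\]
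With $D_h=U_h^J-U_h^I$, we have $g_h^J-g_h^I=D_h-P_hD_{h+1}$. The event $\{\mu\le h\}$ is determined by $(s_1,a_1,\dots,s_h,a_h)$. So the first sum on the right telescopes up to transition noise, and the contribution is $\simeq\psi_{I,J}$, where
\[
\psi_{I,J}=D_\mu(s_\mu)-D_q(s_q)-\sum_{\mu\le h<\alpha}g_h^J+\sum_{\mu\le h<\beta}g_h^I .
\]
Let $\psi_{r,I}$ be the sum of $\psi_{I,J}$ over the two children. Lemma~\ref{lem:return} and \eqref{eq:tele} give (i). The function $\psi_{r,I}$ depends on $r$ only through the cells at the right endpoints of the two children, which gives (iv).

By \eqref{eq:close}, $|D_h|\le2|I|$. Each of the two sums in $\psi_{I,J}$ stops before its window fires, so it lies in $[0,L|I|]$. Thus $|\psi_{I,J}|\le(L+4)|I|$. Since $L\ge8$, this and \eqref{eq:leaf} give (ii).

If neither $I$ nor $J$ fires, then $\mu=q$ and $\psi_{I,J}=0$. Apply Lemma~\ref{lem:fire} to $I$ and to both children, using $|J|\ge|I|/3$ and $\sum_JG_J=G_I$:
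\[
\E_\pi|\psi_{r,I}|\le3L|I|\left(\frac{16\,\E_\pi G_I}{L|I|}+\frac1{3N}\right)=48\,\E_\pi G_I+\frac{L|I|}N .
\]
By \eqref{eq:leaf}, the last expression also bounds $\E_\pi|\psi_{r,I}|$ for singletons. Finally, $\sum_I\E_\pi G_I\le K\Delta_r(\pi)$ and $\sum_I|I|\le KH$, which gives (iii).
\end{proof}

For a singleton $\{h\}$, choose one reward from each nonempty combination of cells of $V_{r,h}$, $Q_{r,h}$ and $V_{r,h+1}$. By (iv), every window $I$ then has at most $e^{3d}$ \emph{representatives} among the functions $\psi_{r,I}$, and each $\psi_{r,I}$ is within $2\xi$ of a representative in sup norm.

\section{Gap Matching}\label{sec:gm}

Our first learner uses $\sum_I\psi_{r,I}$ as its discriminator. This function is determined by $r$ and the known transitions. Define
\[
\hat\Delta_r=\Bigl(\frac1N\sum_{i=1}^N\sum_I\psi_{r,I}(\tau_i)\Bigr)_+,\qquad
\piGM\in\arg\min_\pi\ \sup_{r\in\cR}\Bigl|\sqrt{\Delta_r(\pi)}-\sqrt{\hat\Delta_r}\Bigr|.
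\]
The objective is continuous in $\rho_\pi$, so the minimum is attained. The learner does not need to know how suboptimal the expert is.

\subsection{Horizon Dependency}

Each window contributes an estimation error in proportion to its length, and the lengths sum to at most $KH$. For $\delta\in(0,1)$, let
\[
\varepsilon=\frac{K^2LH\,\bigl(3d+\ln(4H/\delta)\bigr)}{N}.
\]

\begin{lem}\label{lem:gen}
Assume one of the following.
\begin{enumerate}
\item[(A)] $\cR$ has stagewise complexity $d$, and $\pi_E$ is any policy.
\item[(B)] $\cR$ is the class of all rewards, $\pi_E$ is deterministic and Markov, and $d=d_S$.
\end{enumerate}
Then, with probability at least $1-\delta$, $\bigl|\sqrt{\hat\Delta_r}-\sqrt{\Delta_r(\pi_E)}\bigr|\le18\sqrt\varepsilon$ for all $r\in\cR$.
\end{lem}

The proof applies Bernstein's inequality in each window and is given in Appendix~\ref{app:gm}.

\subsection{Sample Complexity}

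\begin{thm}\label{thm:hp}
Under (A) or (B), with probability at least $1-\delta$, all $r\in\cR$ satisfy
\[
\bigl|V_r^{\piGM}-V_r^{\pi_E}\bigr|\le72\sqrt{\varepsilon\,\Delta_r(\pi_E)}+1296\,\varepsilon .
\]
\end{thm}
\begin{proof}
On the event of Lemma~\ref{lem:gen}, the objective is at most $18\sqrt\varepsilon$ at $\pi_E$, and hence also at $\piGM$. So $x=\sqrt{\Delta_r(\piGM)}$ and $y=\sqrt{\Delta_r(\pi_E)}$ satisfy $|x-y|\le36\sqrt\varepsilon$. The discrepancy is $|x^2-y^2|\le2y|x-y|+|x-y|^2$.
\end{proof}

Since $\Delta_r\le H$, the bound is never worse than the rate $\tO(H\sqrt{d/N})$ of distribution matching. For an optimal deterministic expert in a tabular MDP, $\tO(SH/\epsilon)$ trajectories give accuracy $\epsilon$ with high probability. The earlier requirement was $\tO(\min\{SH^{3/2}/\epsilon,\,SH^2/\epsilon^2\})$.

\section{Minimax Imitation}\label{sec:mm}

By the lower bound of \citet{raj21}, the dependence on $\Delta_r$ cannot be dropped from a high-probability guarantee. We now show that it can be dropped in expectation.

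A learner is a map $\mathsf A$ from the finite set of possible datasets to the occupancy polytope. Given a set $\Pi_E$ of possible experts, let $\piMM$ be the output of a learner that solves
\[
\min_{\mathsf A}\ \sup_{\pi\in\Pi_E,\ r\in\cR}\Bigl\{V_r^\pi-\E_{\tau_1,\dots,\tau_N\sim\pi}\,V_r^{\mathsf A(\tau_1,\dots,\tau_N)}\Bigr\}.
\]
Here the adversary picks the expert as well as the reward. This is a convex program over a compact set of finite, but exponentially large, dimension.

\subsection{Horizon Dependency}

To bound the value of this program, it is enough to estimate the expert's value by a linear function of the reward that is nearly unbiased and does not much exceed the optimal value.

\begin{lem}\label{lem:bayes}
Let $\cR$ be convex. Suppose that, for every finitely supported prior on $\theta=(\pi_E,r_E)\in\Pi_E\times\cR$, there are a random variable $W$ and a linear functional $\hat V$ determined by $W$ such that:
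\begin{enumerate}
\item[(a)] except with probability $\varepsilon_0$, $W$ can be recovered from the demonstrations and independent randomness;
\item[(b)] $\E\hat V(r_E)\ge\E V_{r_E}^{\pi_E}-\varepsilon_1$;
\item[(c)] $\E\sup_{r\in\cR}\bigl[\hat V(r)-V_r^*\bigr]\le\varepsilon_2$.
\end{enumerate}
Then $V_r^{\pi_E}-\E V_r^{\piMM}\le H\varepsilon_0+\varepsilon_1+\varepsilon_2$ for all $\pi_E\in\Pi_E$ and $r\in\cR$.
\end{lem}
\begin{proof}
Fix a prior. Let $\bar r=\E[r_E|W]\in\cR$, and let $\pi_W$ be optimal for $\bar r$. By linearity in the reward,
\[
\E V_{r_E}^{\pi_W}=\E V^*_{\bar r}\ge\E\hat V(\bar r)-\varepsilon_2=\E\hat V(r_E)-\varepsilon_2\ge\E V^{\pi_E}_{r_E}-\varepsilon_1-\varepsilon_2 .
\]
A learner that outputs $\pi_W$ whenever it can recover $W$ loses at most $H\varepsilon_0$ more. Averaging its occupancy measure removes its internal randomness.

The learners form a compact convex set, and the loss at each $\theta$ is affine in the learner. By the minimax theorem, for every finite set of pairs $\theta$ there is one learner that meets the bound at all of them. The learners that meet the bound at a given $\theta$ form a closed set. By compactness, some learner meets it at every $\theta$.
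\end{proof}

We construct $\hat V$ by removing from the observed returns all randomness whose law is known. Fix a prior. Reveal some initial information, and then reveal $n\le N$ trajectories one state or action at a time. The pair $\theta$ is never revealed. Each step of this process is declared \emph{free} or \emph{neutral} on the basis of what was revealed before it. At a neutral step, we require that the law of the revealed variable, given the past and $\theta$, does not depend on $\theta$. Steps that reveal a state are always neutral, with the law given by $P$.

Let $f$ be a random variable that is known at the end of trajectory $i$. Its successive conditional expectations, under the joint law of $\theta$ and the data, form a martingale. Let $\E_if$ be the value of this martingale at the start of trajectory $i$. Let $X_if$ be the sum of its increments over the free steps of trajectory $i$, and put
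\[
\Lambda_if=\E_if+X_if .
\]
These three operators are linear. For a sequence $\mathbf f=(f_1,\dots,f_n)$, with $f_i$ known at the end of trajectory $i$, define
\[
Z(\mathbf f)=\Bigl|\sum_iX_if_i\Bigr|-\eta\sum_i\E_i|f_i|,\qquad\eta=\frac1{48K}.
\]
For a function $\psi$ of a trajectory, $Z(\psi)$ refers to the sequence $f_i=\psi(\tau_i)$.

\begin{lem}\label{lem:ops}
The following statements hold.
\begin{enumerate}
\item[(i)] $\E[\Lambda_if\,|\,\theta]=\E[f\,|\,\theta]$.
\item[(ii)] $\Lambda_i$ fixes constants and maps the transition noise of $\tau_i$ to zero. Conditionally on the start of trajectory $i$, $\tau_i$ has the law of some policy $\bar\pi_i$.
\item[(iii)] If $|f_i-f_i'|\le2\xi$ for all $i$, then $|Z(\mathbf f)-Z(\mathbf f')|\le6$.
\item[(iv)] For any $M$ sequences with entries bounded by $B$ in absolute value, conditionally on the initial information,
\[
\E\max_{j\le M}Z(\mathbf f^{(j)})_+\le768KB\ln(2M+1).
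\]
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:mm}. Together with the decomposition, the lemma gives the rate $1/N$ with no assumption on the expert.

\begin{thm}\label{thm:general}
Let $\cR$ be convex with stagewise complexity $d$, and let $\Pi_E$ be the set of all policies. For every expert $\pi_E$ and every $r\in\cR$,
\[
V_r^{\pi_E}-\E V_r^{\piMM}\le C\,\frac{K^2L\,Hd}{N}.
\]
If $\cR$ is closed under $r\mapsto1-r$, the same bound holds for the absolute value of the left side.
\end{thm}
\begin{proof}
Take $n=N$, use no initial information, and declare all action steps free. Let $W$ be the dataset and $\hat V(r)=\frac1N\sum_i\Lambda_iR_r(\tau_i)$. By Lemma~\ref{lem:ops}(i), conditions (a) and (b) of Lemma~\ref{lem:bayes} hold with $\varepsilon_0=\varepsilon_1=0$.

Lemma~\ref{lem:decomp}(iii) gives $\Delta_r(\bar\pi_i)\ge\eta\sum_I\E_i|\psi_{r,I}(\tau_i)|-LH/N$. By Lemma~\ref{lem:decomp}(i) and Lemma~\ref{lem:ops}(ii), it follows that
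\begin{equation}\label{eq:offset}
N\bigl(\hat V(r)-V_r^*\bigr)=-\sum_i\Delta_r(\bar\pi_i)-\sum_I\sum_iX_i\psi_{r,I}(\tau_i)\le LH+\sum_IZ(\psi_{r,I}).
\end{equation}
Apply Lemma~\ref{lem:ops}(iii) and (iv) to the representatives of the window $I$:
\[
\E\sup_{r\in\cR}Z(\psi_{r,I})\le6+768KB_I\ln(2e^{3d}+1)=O(KL|I|d).
\]
Summing over windows gives condition (c) with $\varepsilon_2=O(K^2LHd/N)$. For the last claim, apply the bound to $1-r$.
\end{proof}

\subsection{Sample Complexity}

For the class of all rewards, the stagewise complexity grows with the number of actions. Our main theorem removes this dependence for Markov experts.

\begin{thm}\label{thm:tabular}
Let $\cR$ be the class of all rewards, and let $\Pi_E$ be the set of all Markov policies, including stochastic ones. For every $\pi_E\in\Pi_E$ and every reward $r$,
\[
\bigl|V_r^{\pi_E}-\E V_r^{\piMM}\bigr|\le C\,\frac{SH\ln^4(2NH)}{N}.
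\]
\end{thm}

The proof is in Appendix~\ref{app:mm}. The number of actions enters \eqref{eq:offset} only through the singleton windows. At frequently visited states, we reveal a shuffled pool of the expert's actions in advance, which makes the action steps there neutral. At the remaining visits, we discard the immediate reward.

We now return to the discounted setting of \citet{xu19}. There $P$ and $r$ do not depend on time, $V^\pi=\E_\pi\sum_{t\ge0}\gamma^tr(s_t,a_t)$, and $\Delta=\max_\pi V^\pi-V^{\pi_E}$.

\begin{cor}\label{cor:disc}
Let the learner observe the first $H=\lceil\ln(2N)/(1-\gamma)\rceil$ steps of $N$ expert trajectories. Let $\mathcal D$ be a class of rewards with values in $[-1,1]$ that can be partitioned into at most $e^d$ sets of sup-norm diameter at most $1/(NH^2)$, where $d\ge1$.
\begin{enumerate}
\item[(i)] There is a learner such that, for every expert, with probability at least $1-\delta$ and for all rewards in $\mathcal D$,
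\[
|V^{\hat\pi}-V^{\pi_E}|=\tO\left(\sqrt{\frac{\Delta d}{(1-\gamma)N}}+\frac d{(1-\gamma)N}\right).
\]
\item[(ii)] If $\mathcal D$ is convex and $\mathcal D=-\mathcal D$, there is a learner such that, for every expert and every reward in $\mathcal D$,
\[
|\E V^{\hat\pi}-V^{\pi_E}|=\tO\left(\frac d{(1-\gamma)N}\right).
\]
For Markov experts, $d$ may be replaced by $S$ in this bound.
\end{enumerate}
\end{cor}
\begin{proof}
Map $r\in\mathcal D$ to the episodic reward $r_h=(1+\gamma^{h-1}r)/2$. The image has stagewise complexity $d$. In case (ii), it is also convex and closed under $r\mapsto1-r$. The discounted value difference of any two policies equals twice their episodic value difference, up to an error of $2\gamma^H/(1-\gamma)\le1/((1-\gamma)N)$. Apply Theorems~\ref{thm:hp}, \ref{thm:general} and~\ref{thm:tabular}, and continue the output arbitrarily after step $H$. It can then be replaced by the stationary policy with the same discounted occupancy measure.
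\end{proof}

For a discriminator class with Rademacher complexity of order $\sqrt{d/m}$ on $m$ samples, the statistical term of \citet{xu19} has order $(d/m)^{1/4}/(1-\gamma)$. Their theorem requires the class to span the log density ratios of the occupancy measures. Corollary~\ref{cor:disc} requires instead that it contain the true reward.

\section{Lower Bounds}\label{sec:lower}

The first bound is due to \citet{raj20}. We include the short argument for completeness.

\begin{prop}\label{prop:lower}
Let $S\ge2$. For every learner, there is an instance with an optimal deterministic expert on which $V_r^{\pi_E}-\E V_r^{\hat\pi}\ge H\min\{S-1,N\}/(8N)$.
\end{prop}
\begin{proof}
Make all states absorbing. Give $\min\{S-1,N\}$ of them initial probability $1/(2N)$ each, and put the remaining mass on one other state. At each state, choose one of two actions uniformly at random. The expert always plays that action, which has reward $1$, and the other action has reward $0$. Each rare state is absent from the data with probability at least $1/2$. When it is absent, the learner loses $H/2$ on average from that state.
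\end{proof}

With Theorem~\ref{thm:tabular}, this shows that the minimax expected discrepancy is $\min\{H,SH/N\}$ up to logarithmic factors. The rate is the same for deterministic and stochastic experts, and for optimal and suboptimal ones.

The second bound shows that Corollary~\ref{cor:disc} fails if trajectories are replaced by independent pairs.

\begin{prop}\label{prop:pairs}
Suppose that the learner sees $m$ independent pairs from the expert's normalized discounted occupancy measure. For every learner, there is a three-state instance with known transitions and an optimal deterministic expert on which
\[
V^{\pi_E}-\E V^{\hat\pi}\ge\frac{\gamma}{64(1-\gamma)}\min\Bigl\{\frac1{(1-\gamma)m},\frac1{\sqrt m}\Bigr\}.
\]
\end{prop}
\begin{proof}
Let $p$ be $1/16$ times the minimum above. The states $o,+,-$ have initial probabilities $p,\frac{1-p}2,\frac{1-p}2$. The states $\pm$ are absorbing, and action $a\in\{+,-\}$ at $o$ leads to state $a$. For $\theta\in\{+,-\}$, the reward is $\one\{s=\theta\}$, and the expert plays $\theta$ at $o$ and $+$ elsewhere.

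The expert's occupancy measure $\rho_\theta$ puts mass $(1-\gamma)p$, $\frac{1-p}2+\gamma p$ and $\frac{1-p}2$ on the states $o$, $\theta$ and $-\theta$. Hence
\[
\sum_{s,a}(\sqrt{\rho_+}-\sqrt{\rho_-})^2\le2(1-\gamma)p+2p^2\le\frac1{4m}.
\]
Squared Hellinger distance is subadditive over independent samples, so the two datasets are within total variation $1/2$. For some $\theta$, the learner therefore plays $-\theta$ at $o$ with probability at least $1/4$. Playing $-\theta$ there costs $\gamma p/(1-\gamma)$.
\end{proof}

\section{Conclusion}

With known transitions, the minimax expected value discrepancy of tabular imitation learning is $\min\{H,SH/N\}$ up to logarithmic factors. This is already the cost in an MDP whose states never change, so compounding errors add only logarithmic factors in expectation. For optimal deterministic experts, the same rate holds with high probability. We do not know whether these rates can be attained in polynomial time, or whether the logarithmic factors are needed.

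\appendix
\section*{Appendices}

\section{Proof of Results in Section \ref{sec:framework}}\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:fire}]
Let $I=\{p,\dots,q-1\}$ and $w=|I|$. Put $Y_h=4w-(V_{r,h}-U_h^I)(s_h)$. By \eqref{eq:close}, $Y_h\in[2w,4w]$. Conditionally on the trajectory up to $(s_h,a_h)$, the definitions of the two gaps and the inequality $1+x\le e^x$ give
\[
\E Y_{h+1}=Y_h+g_{r,h}+r_h-g_h^I\le Y_h\exp\Bigl(\frac{g_{r,h}+1}{2w}-\frac{g_h^I}{4w}\Bigr).
\]
Hence $Y_h\exp\bigl(\frac1{4w}\sum_{p\le t<h}(g_t^I-2g_{r,t}-2)\bigr)$ is a supermartingale for $p\le h\le q$. Write $\tilde G=\sum_{h\in I}g_h^I$. Since $Y_p\le4w$ and $Y_q\ge2w$,
\[
\E_\pi\exp\Bigl(\frac{\tilde G-2G_I}{4w}\Bigr)\le2\sqrt e<4 .
\]
If $I$ fires, then $\tilde G>Lw$, so $G_I>Lw/4$ or $\tilde G-2G_I>Lw/2$. By Markov's inequality, these events have probability at most $4\E_\pi G_I/(Lw)$ and $4e^{-L/8}=1/(9N)$, respectively.
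\end{proof}

\section{Proof of Results in Section \ref{sec:gm}}\label{app:gm}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
In case (A), use the representatives from Section~\ref{sec:framework}. In case (B), we only need to approximate $\psi_{r,I}$ on trajectories of the expert. It therefore suffices to partition the vectors $(Q_{r,h}(s,\pi_{E,h}(s)))_s\in[0,H]^S$, and $e^{d_S}$ cells are enough. This partition is used only in the analysis. In both cases, each window has at most $e^{3d}$ representatives.

Let $u=3d+\ln(4H/\delta)$. Write $\E$ for the expectation under $\pi_E$ and $\hat\E$ for the sample mean. A representative $\psi$ of the window $I$ has variance at most $B_I\E|\psi|$. By Bernstein's inequality and a union bound over at most $2He^{3d}$ representatives, with probability at least $1-\delta$ they all satisfy
\[
|\hat\E\psi-\E\psi|\le\sqrt{2B_I\E|\psi|\,u/N}+B_Iu/N .
\]
Passing from a representative to a function within $2\xi$ of it adds at most $\sqrt{4B_I\xi u/N}+4\xi\le2B_Iu/N$. Sum over windows, and use the Cauchy--Schwarz inequality and Lemma~\ref{lem:decomp}. With $\Delta=\Delta_r(\pi_E)$, we get for all $r$ that
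\[
|\hat\Delta_r-\Delta|\le\sqrt{\frac{6KLHu}N\Bigl(48K\Delta+\frac{KLH}N\Bigr)}+\frac{9KLHu}N\le17\sqrt{\varepsilon\Delta}+12\varepsilon .
\]
Taking the positive part in $\hat\Delta_r$ does not increase the error, because $\Delta\ge0$.

Let $x=\sqrt{\hat\Delta_r}$ and $y=\sqrt\Delta$. If $|x-y|>18\sqrt\varepsilon$, then $|x^2-y^2|>18\sqrt\varepsilon(x+y)\ge17\sqrt\varepsilon\,y+18\varepsilon$, which contradicts the last display.
\end{proof}

\section{Proof of Results in Section \ref{sec:mm}}\label{app:mm}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
(i) The difference $f-\Lambda_if$ is the sum of the martingale increments at the neutral steps of trajectory $i$. Each has mean zero given the past. By neutrality, each also has mean zero given the past and $\theta$.

(ii) The claim for constants is immediate. Given everything revealed so far, the next state has the law given by $P$. So the martingale of a transition noise starts at zero and moves only at state steps, which are neutral. For the same reason, $\tau_i$ has the law of the policy that draws $a_h$ from its conditional law given the start of trajectory $i$ and $(s_1,a_1,\dots,s_h)$.

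(iii) A trajectory has at most $H$ free steps, so $|X_if|\le2H\|f\|_\infty$. The change in $Z$ is at most $n(2H+1)\cdot2\xi\le6$.

(iv) Let $|f|\le B$. Let $m_t$ be its martingale during trajectory $i$, and put $\zeta_t=m_t-m_{t-1}$. Let $e_t\in\{0,1\}$ indicate that step $t$ is free. For $|\kappa|\le1/(8B)$, the process $\kappa\sum_{j\le t}e_j\zeta_j-4\kappa^2m_t^2$ has increments
\[
c_t\zeta_t-4\kappa^2\zeta_t^2,\qquad c_t=\kappa e_t-8\kappa^2m_{t-1}.
\]
The coefficient $c_t$ is predictable and satisfies $|c_t|\le2|\kappa|$. So the increment is at most $x-x^2$, where $x=c_t\zeta_t$ has conditional mean zero and $|x|\le1/2$. On this range, $e^{x-x^2}\le1+x$. The exponential of the process is therefore a supermartingale, and
\[
\E_i\exp(\kappa X_if-4\kappa^2f^2)\le1 .
\]
Take $\kappa=2\lambda$ with $|\lambda|\le1/(16B)$. By the Cauchy--Schwarz inequality,
\[
\E_ie^{\lambda X_if}\le\bigl(\E_ie^{16\lambda^2f^2}\bigr)^{1/2}\le\bigl(1+32\lambda^2\E_if^2\bigr)^{1/2}\le\exp\bigl(16\lambda^2B\,\E_i|f|\bigr).
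\]
For $\lambda=\pm\eta/(16B)$, the last exponent equals $|\lambda|\eta\,\E_i|f|$. Iterating over $i$ and adding the bounds for the two signs gives $\E e^{|\lambda|Z(\mathbf f)}\le2$, conditionally on the initial information. Thus $\E\exp(|\lambda|\max_jZ(\mathbf f^{(j)})_+)\le2M+1$. The claim follows from Jensen's inequality and $1/|\lambda|=768KB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tabular}]
The claim is trivial for $N<100$, so let $n=\lfloor N/100\rfloor\ge1$. Because the class is closed under $r\mapsto1-r$, a one-sided bound suffices. Fix a finitely supported prior. We verify the conditions of Lemma~\ref{lem:bayes}, using Lemma~\ref{lem:decomp} with $d=d_S$.

\medskip\noindent\emph{Step 1: the pools.} Call the first $3n$ trajectories the pilot sample and the next $97n$ the main sample. For a site $x=(h,s)$, let $c_x$ be the number of pilot trajectories with $s_h=s$. Put $\ell=\ln(2NH)$ and $k_x=c_x\one\{c_x\ge\ell\}$.

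Since the expert is Markov, the main sample can be generated as follows. For each site, draw an independent sequence $a_{x,1},a_{x,2},\dots$ of independent actions from $\pi_{E,h}(\cdot|s)$, and play $a_{x,j}$ at the $j$th visit to $x$. Draw also independent uniform permutations $\omega_x$ of $\{1,\dots,2k_x\}$. Define the \emph{pool} at $x$ by
\[
b_{x,\omega_x(j)}=a_{x,j}\qquad(j\le2k_x).
\]
Given $\theta$ and the pilot sample, the $a_{x,j}$ are i.i.d.\ at each site. Hence the pools, the permutations, the actions $a_{x,j}$ with $j>2k_x$, and the randomness of the transitions are conditionally independent.

The initial information consists of the pilot sample and the pools. We then reveal the first $n$ trajectories of the main sample, which we denote by $\tau_1,\dots,\tau_n$. Call the $j$th visit to $x$ \emph{pooled} if $j\le k_x$. At a pooled visit, we reveal the label $\omega_x(j)$, which determines the action. Given the past and $\theta$, this label is uniform on the unused labels, and more than $k_x$ labels are unused. We declare this step neutral. At every other visit, we reveal only the action and declare the step free. Given the past and $\theta$, states still have the law given by $P$, so Lemma~\ref{lem:ops} applies. Let $W$ be everything that is revealed.

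\medskip\noindent\emph{Step 2: condition (a).} Let $t_x$ be the number of visits to $x$ in the whole main sample. The permutations are independent of the demonstrations and of $\theta$ given the $k_x$, so the learner can draw them itself. It recovers $W$ whenever $t_x\ge2k_x$ for all $x$.

Condition on $\theta$, and let $p_x$ be the probability that the expert visits $x$. Then $c_x$ and $t_x$ are independent binomial variables. A binomial variable $Y$ satisfies $\E e^{\lambda Y}\le\exp((e^\lambda-1)\E Y)$ for all real $\lambda$. Hence
\[
\Pr(t_x<2k_x)\le\E e^{(c_x-\ell)+(2c_x-t_x)}\le e^{-\ell}\exp\Bigl(np_x\bigl[3(e^3-1)-97(1-e^{-1})\bigr]\Bigr)\le e^{-\ell}.
\]
A union bound over the $SH$ sites gives condition (a) with $\varepsilon_0=S/N$.

\medskip\noindent\emph{Step 3: condition (b).} Let $\chi_{i,h}$ indicate that step $h$ of $\tau_i$ is a pooled visit. Define
\[
\hat V(r)=\frac1n\sum_{i=1}^n\Lambda_i\sum_h\chi_{i,h}\,r_h(s_{i,h},a_{i,h}).
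\]
Let $v_x$ count the visits to $x$ in $\tau_1,\dots,\tau_n$. Exactly $(v_x-k_x)_+$ of them are not pooled. Since $k_x\ge c_x-\ell$, conditionally on $\theta$ we have
\[
\E(v_x-k_x)_+\le\ell+\E e^{v_x-c_x}\le\ell+\exp\Bigl(np_x\bigl[(e-1)-3(1-e^{-1})\bigr]\Bigr)\le\ell+1 .
\]
Each such visit removes a reward of at most $1$. By Lemma~\ref{lem:ops}(i), condition (b) holds with $\varepsilon_1=SH(\ell+1)/n$.

\medskip\noindent\emph{Step 4: condition (c).} Fix $r$. Along $\tau_i$, replace each singleton piece by the two pieces
\[
f'_{i,h}=\chi_{i,h}\,\psi_{r,\{h\}},\qquad f''_{i,h}=(1-\chi_{i,h})\bigl(\psi_{r,\{h\}}+r_h\bigr).
\]
By Lemma~\ref{lem:decomp}(i), up to transition noise,
\[
\sum_h\chi_{i,h}r_h=V_r^*-\sum_{|I|>1}\psi_{r,I}-\sum_h\bigl(f'_{i,h}+f''_{i,h}\bigr).
\]
Let $\nu_i=\E_i\sum_h(1-\chi_{i,h})r_h\ge0$. Under $\E_i$, the means of the subtracted pieces sum to $\Delta_r(\bar\pi_i)+\nu_i$. By Lemma~\ref{lem:decomp}(iii), the means of their absolute values sum to at most $48K\Delta_r(\bar\pi_i)+KLH/N+\nu_i$. Exactly as in \eqref{eq:offset}, we obtain
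\begin{equation}\label{eq:three}
n\bigl(\hat V(r)-V_r^*\bigr)\le LH+\sum_{|I|>1}Z(\psi_{r,I})+\sum_hZ(\mathbf f''_h)+\sum_hZ(\mathbf f'_h).
\end{equation}
We bound the expected supremum over $r$ of each sum.

For $|I|>1$, there are at most $e^{2d_S}$ functions $\psi_{r,I}$. By Lemma~\ref{lem:ops}(iv), the first sum contributes $O(K^2LHd_S)$.

For the second sum, note that $\psi_{r,\{h\}}+r_h=V_{r,h}-P_hV_{r,h+1}-F_{\{h\}}$. By \eqref{eq:leaf}, this function is bounded by $L+3$. It is determined within $2\xi$ by the cells of $V_{r,h}$ and $V_{r,h+1}$. By Lemma~\ref{lem:ops}(iii) and (iv), the second sum contributes $O(KLHd_S)$.

For the third sum, let $x=(h,s)$ and $j\le2k_x$. Let $y_{i,x,j}$ indicate that $\tau_i$ makes a pooled visit to $x$ and draws the label $j$. Then
\[
f'_{i,h}=\sum_s\sum_{j\le2k_x}\psi_{r,\{h\}}(s,b_{x,j})\,y_{i,x,j}.
\]
The coefficients are determined by $r$ and the initial information, and at most one of the indicators is nonzero. Therefore, for all $r$,
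\[
Z(\mathbf f'_h)\le\sum_{s}\sum_{j\le2k_x}\bigl|\psi_{r,\{h\}}(s,b_{x,j})\bigr|\,Z(\mathbf y_{x,j})\le3L\sum_s\sum_{j\le2k_x}Z(\mathbf y_{x,j})_+ .
\]
Let $z_{i,x,j}$ be the conditional expectation of $y_{i,x,j}$ just after $s_{i,h}$ is revealed. By Step 1, $0\le z_{i,x,j}\le1/k_x$. The martingale of $y_{i,x,j}-z_{i,x,j}$ starts at zero and can move only at the action step of a pooled visit, which is neutral. Thus $y_{i,x,j}$ and $z_{i,x,j}$ have the same images under $\E_i$ and $X_i$. Both are nonnegative, so $Z(\mathbf y_{x,j})=Z(\mathbf z_{x,j})$.

By Lemma~\ref{lem:ops}(iv) with $M=1$ and $B=1/k_x$, the expectation of $Z(\mathbf z_{x,j})_+$ given the initial information is at most $768K\ln3/k_x$. There are $2k_x$ labels, so each site contributes $O(KL)$. The third sum contributes $O(KLSH)$.

Substituting these bounds into \eqref{eq:three} gives condition (c) with $\varepsilon_2=O(K^2LHd_S/n)$. By Lemma~\ref{lem:bayes},
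\[
V_r^{\pi_E}-\E V_r^{\piMM}\le\frac{SH}N+\frac{SH(\ell+1)}n+O\Bigl(\frac{K^2LHd_S}n\Bigr)=O\Bigl(\frac{SH\ln^4(2NH)}N\Bigr).\qedhere
\]
\end{proof}

\end{document}
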